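\documentclass[aps,pre,onecolumn,amsmath,amssymb,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Dynamical critical exponents of the SAT-UNSAT transition of the zero-margin perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the critical exponents of continuous-time gradient descent from a random initial condition in the spherical perceptron with Gaussian patterns, zero margin and harmonic cost. The dimension tends to infinity at a fixed constraint density $\alpha$ close to the threshold $2$, and all estimates are sharp up to constant factors. For $\alpha<2$ we prove that the relaxation time is of order $(2-\alpha)^{-4/3}$ and that the final contact number $z$ satisfies $1-z\asymp(2-\alpha)^{1/3}$. Hence $\tau\asymp(1-z)^{-4}$. At the threshold the energy decays as $t^{-3/2}$. These exponents differ from those of the linearized perceptron, although the two models share their static scaling. For this model, the result also decides between two competing scaling theories of the relaxation below jamming.
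\end{abstract}

\maketitle

\section{Introduction}

A random constraint satisfaction problem loses its solutions at a critical density of constraints. For continuous variables, this SAT-UNSAT transition is the mean-field counterpart of jamming, and its standard model is the spherical perceptron~\cite{Cover,Gardner,Franz}. The static theory is highly developed, and parts of it are now rigorous even at negative margin~\cite{OpenAI,PZ}.

Much less is known about the dynamics. In simulations of soft spheres and of the perceptron, gradient descent in the SAT phase has a relaxation time $\tau$ that diverges as $(1-z)^{-\beta}$, where $z$ is the final number of contacts per degree of freedom~\cite{IKBSH,HI,NIB}. The slow relaxation is carried by an eigenvalue of the Hessian far below the bulk. Two scaling theories express $\beta$ through the exponent $\theta$ of the density $P(f)\sim f^\theta$ of weak forces at jamming:
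\begin{equation}
\beta=\frac{3+\theta}{1+\theta}\quad\text{(Refs.~\cite{LDW,HI})},\qquad
\beta=\frac{4+2\theta}{1+\theta}\quad\text{(Refs.~\cite{DDLW,Note})}.
\label{eq:theories}
\end{equation}
Both are heuristic. Dynamical mean-field theory~\cite{ABUZ} can be justified on bounded time intervals~\cite{CCM}, but it has not yielded the exponent, and its long-time analysis misses the slow eigenvalue~\cite{MZ}. Condition-number arguments for linear inequalities~\cite{CCH} give only an upper bound. At zero margin this bound is $\tau\le C(2-\alpha)^{-2}$; see Eq.~(\ref{eq:sat}) below.

Because of these difficulties, Ikeda~\cite{Ikeda} studied the linearized perceptron~\cite{Hertz}, in which the inequalities are replaced by equalities. He found that it has the static scaling of the zero-margin perceptron, and pointed out that the relaxation time of the perceptron itself had not been calculated. This raises two questions. What are the dynamical exponents of the zero-margin perceptron, and does the linearized model reproduce them?

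We answer both questions for gradient descent with Gaussian patterns and harmonic cost. With $\delta=\alpha_c-\alpha$, the comparison is as follows, up to constant factors.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $\quad\tau\quad$ & $\quad 1-z\quad$ & $\quad\beta\quad$ & energy at $\alpha_c$\\
\hline
linearized perceptron & $\delta^{-2}$ & $\delta$ & $2$ & $t^{-1}$\\
zero-margin perceptron & $\delta^{-4/3}$ & $\delta^{1/3}$ & $4$ & $t^{-3/2}$\\
\hline
\end{tabular}
\end{center}
The first row is read off from the Marchenko--Pastur law. (It refers to gradient descent, whereas the relaxation time estimated in Ref.~\cite{Ikeda} is a thermal one.) The second row is proved here. The zero-margin perceptron is isostatic at the transition and its forces are half-normal, so $\theta=0$. The two formulas in Eq.~(\ref{eq:theories}) then give $3$ and $4$, and only the second holds for this model. To our knowledge, these are the first rigorous dynamical exponents for a jamming transition of inequality constraints.

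The proof does not use the mean-field equations. The upper bound on $\tau$ follows from an error bound in the spirit of Hoffman~\cite{Hoffman}. The main point is the lower bound, which uses a cavity argument. We remove $\Delta N$ constraints and run the dynamics again. The two trajectories can separate only as fast as the removed constraints exert force. On the other hand, once both have small energy, they must be at distance at least $c\Delta^{1/3}$. Forces must therefore persist for a long time. The static input comes from Gordon's inequality~\cite{Gordon}, which was applied to the perceptron capacity by Stojnic~\cite{Stojnic}. We apply it after planting the contact network of the transition point.

Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:static} contains the static estimates. Section~\ref{sec:upper} bounds the energy from above. Section~\ref{sec:remove} proves the matching lower bound and treats the UNSAT side. Section~\ref{sec:contact} determines the contact number, and Sec.~\ref{sec:summary} lists open problems.

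\section{Model and main results}
\label{sec:model}

Let $g_1,g_2,\dots$ be independent $N(0,I/N)$ vectors in $\R^N$. Let $G$ be the matrix with rows $g_1,\dots,g_M$, where $M=\lfloor\alpha N\rfloor$. The problem is to find $X$ with $X\cdot X=N$ and $GX\ge0$. Its threshold is $\alpha_c=2$~\cite{Cover}, and we put $\delta=2-\alpha$. With $h_-=\max(-h,0)$, the cost function and the dynamics are
\begin{equation}
V_N(X)=\frac12\sum_{\mu=1}^M(g_\mu\cdot X)_-^2,\qquad
\dot X=-\Big(I-\frac{XX^T}{N}\Big)\nabla V_N(X).
\label{eq:flow}
\end{equation}
The initial point is uniform on the sphere and independent of the patterns. The energy is $e(t)=V_N(X(t))/N$, and $Nz(t)$ is the number of violated constraints. When the limits exist, we define
\[
\frac1\tau=-\lim_{t\to\infty}\frac{\log e(t)}{2t},\qquad
Z=\{\mu\le M:g_\mu\cdot X(\infty)=0\},\qquad z=\frac{|Z|}{N}.
\]

The letters $c,C$ denote positive absolute constants, which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. ``With high probability'' (whp) means with probability tending to one as $N\to\infty$, all other parameters being fixed.

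\begin{theorem}\label{thm:sat}
There is an absolute constant $\delta_0>0$ such that, for each fixed $\delta\in(0,\delta_0]$, the following hold whp.

\noindent(i) For all $t\ge0$,
\[
c(1+t)^{-3/2}\exp(-C\delta^{4/3}t)\le e(t)\le C(1+t)^{-3/2}\exp(-c\delta^{4/3}t).
\]
(ii) The limits $\tau$ and $X(\infty)$ exist, and $\tau\asymp\delta^{-4/3}$.

\noindent(iii) $1-z\asymp\delta^{1/3}$, and $1-z(t)\asymp\delta^{1/3}$ for all sufficiently large $t$. In particular, $\tau\asymp(1-z)^{-4}$.
\end{theorem}

\begin{theorem}\label{thm:unsat}
For each fixed $\alpha\in[2,2+\delta_0]$ and each fixed $t\ge0$, whp
\[
e(t)\asymp(1+t)^{-3/2}+(\alpha-2)^2.
\]
\end{theorem}

The crossover time is thus $|\alpha-2|^{-4/3}$ on both sides of the transition. Write $G_A$ for the matrix with rows $g_\mu$, $\mu\in A$. The Hessian of the final contact network is $G_Z^TG_Z$.

\begin{corollary}\label{cor:mode}
In the setting of Theorem~\ref{thm:sat}, whp the smallest nonzero eigenvalue of $G_Z^TG_Z$ is at most $C(1-z)^4$, while all but $o(N)$ of its nonzero eigenvalues exceed $(1-z)^2/5$.
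\end{corollary}

\subsection{Elementary properties of the dynamics}

For vectors of any length, we put $\ip{u,v}=u\cdot v/N$ and $\nm u^2=\ip{u,u}$. A subscript $A$ restricts the sum to the indices in $A$. The Euclidean norm is $|u|_2$, and $[m]=\{1,\dots,m\}$.

Since $V_N$ is homogeneous, the solution of Eq.~(\ref{eq:flow}) is $X=x/\nm x$, where
\[
\dot x=G^Tf,\qquad f=(Gx)_-,\qquad x(0)=X(0).
\]
Put $p=\nm f$, so that $e=p^2/(2\nm x^2)$. If $Gy\ge0$, then
\begin{equation}
\frac{d}{dt}\nm{x-y}^2=-2p^2-2\ip{f,Gy}\le-2p^2.
\label{eq:fejer}
\end{equation}
In particular, $\nm x$ is nonincreasing.

Assume $p(0)>0$, which holds whp. Following Ref.~\cite{HI}, we use the squared unbalanced force $\lambda=\nm{G^Tf}^2/p^2$. It satisfies
\begin{equation}
\dot p=-\lambda p,\qquad \lambda\le\nm G_{\rm op}^2,\qquad \lambda\text{ is nonincreasing}.
\label{eq:lambda}
\end{equation}
Indeed, $\dot f=-\Pi GG^Tf$ for almost every $t$, where $\Pi$ projects on the support of $f$. This gives the first identity. By Cauchy--Schwarz it also gives
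\[
\frac{d}{dt}\nm{G^Tf}^2=-2\nm{\Pi GG^Tf}^2\le-2\lambda\nm{G^Tf}^2,
\]
and hence $\dot\lambda\le0$.

By Eq.~(\ref{eq:fejer}) with $y=0$, we have $p\to0$. Every limit point $y$ of $x(t)$ therefore satisfies $Gy\ge0$, and Eq.~(\ref{eq:fejer}) shows that $x(t)$ converges.

\subsection{Gaussian tools}

We use Gaussian and spherical concentration and the Efron--Stein inequality in their standard forms~\cite{BLM}. We also use the fact that $\nm G_{\rm op}\le3$ outside an exponentially unlikely event when $M\le3N$.

Gordon's min--max inequality~\cite{Gordon,TOH}, applied to $\max_{\nm v=1}\ip{v,Wu-y}$, reads as follows. Let $W$ be a $k\times n$ matrix of independent $N(0,1/N)$ entries, and let $\gamma\in\R^k$ and $\gamma'\in\R^n$ be independent standard Gaussian vectors. For a nonrandom compact set $\Theta$ of pairs $(u,y)$ and a continuous function $\Psi$ on $\Theta$,
\begin{equation}
\PP\Big(\min_\Theta\{\nm{Wu-y}+\Psi\}\le0\Big)
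\le2\,\PP\Big(\min_\Theta\big\{\big\lVert\nm u\gamma-y\big\rVert-\ip{\gamma',u}+\Psi\big\}\le0\Big).
\label{eq:gordon}
\end{equation}
Two consequences hold outside exponentially unlikely events:
\begin{align}
\nm{G^Tf}&\ge\frac{\delta}{5}\nm f\quad\text{for all }f\ge0 &&(1\le\alpha<2),\label{eq:sat}\\
\nm{(Gx)_-}&\ge\frac{\alpha-2}{5}\nm x\quad\text{for all }x &&(2<\alpha\le3).\label{eq:unsat}
\end{align}
For Eq.~(\ref{eq:sat}), take $W=G^T$, $y=0$ and unit $u\ge0$. The comparison minimum is $1-\sqrt{\alpha/2}+o(1)$. For Eq.~(\ref{eq:unsat}), take $W=G$, unit $u$, and $y\ge0$ with $\nm y\le3$. The comparison minimum is $\sqrt{\alpha/2}-1+o(1)$.

For $1\le\alpha<2$, let $\Omega$ be the event that $\nm G_{\rm op}\le3$ and Eq.~(\ref{eq:sat}) holds. It is invariant under permutations of the rows. On $\Omega$,
\begin{equation}
p(t)\le3\exp(-\delta^2t/25).
\label{eq:tail}
\end{equation}

\section{Constraints near the transition point}
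\label{sec:static}

The dynamics will be compared with a reference vector $x^*$ satisfying $\nm{x^*}=1$. We write $x=ax^*+u$ with $u\perp x^*$, and put $d(x)=\nm u$ and $p(x)=\nm{(Gx)_-}$.

\begin{proposition}\label{prop:static}
One can choose $x^*$ as a function of $g_1,g_2,\dots$ so that, for each fixed $\delta\in(0,1/2]$, the following hold whp.

\noindent(a) $Gx^*\ge0$ and $\ip{\one,Gx^*}\ge1/4$.

\noindent(b) $d(x)^3\le C(\delta+p(x))$ for all $\nm x\le1$.

\noindent(c) Fix $L\in(0,1]$ and $\alpha'\in(\alpha,2)$, and let $A=\{M+1,\dots,\lfloor\alpha'N\rfloor\}$. For all $\nm x,\nm{x'}\le1$,
\[
\nm{G_A(x-x')}^2\le CL\big(\delta+p(x)+p(x')\big)+\frac CL\nm{x-x'}^3 .
\]
(d) For every $f\in\R^M$ with $f\ge0$ and $\nm f=1$, put $q=\delta+\ip{f,Gx^*}+\nm{G^Tf}^{3/2}$. Then
\[
|{\rm supp}\,f|\ge(1-Cq^{1/3})N,\qquad \ip{\one,f}\ge\tfrac14-Cq^{1/3}.
\]
\end{proposition}

In this section only, an inequality with error $o(1)$ means the following: for every fixed $\eta>0$, it holds with error $\eta$ outside an event whose probability is exponentially small in $N$. Such errors can be absorbed into $\delta$ or $L\delta$.

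\subsection{Planting the contact network}

Let $m_*$ be the first $m$ such that $0\in{\rm conv}(g_1,\dots,g_m)$. Wendel's formula~\cite{Wendel},
\[
\PP(m_*>m)=2^{1-m}\sum_{k<N}\binom{m-1}{k},
\]
gives $|m_*-2N|\le N^{2/3}$ whp.

The ray in the direction $-g_{m_*}$ meets the polytope ${\rm conv}(g_1,\dots,g_{m_*-1})$, which does not contain the origin. It enters through a facet whose hyperplane separates the polytope from the origin. By general position, this facet has $N$ vertices, indexed by a set $F$. Let $x^*$ be its inward normal, with $\nm{x^*}=1$. For some $\kappa>0$,
\begin{equation}
g_\mu\cdot x^*=\kappa\quad(\mu\in F),\qquad g_\mu\cdot x^*\ge\kappa\quad(\mu<m_*).
\label{eq:facet}
\end{equation}
Moreover, the rows indexed by $F\cup\{m_*\}$ satisfy a linear relation with positive coefficients.

Now fix $m$ with $|m-2N|\le N^{2/3}$, and fix $F\subset[m-1]$ with $|F|=N$. Put $S=F\cup\{m\}$ and $T=[m]\setminus S$, and let $x_F=G_F^{-1}\one/\nm{G_F^{-1}\one}$. Let $E_{m,F}$ be the event that the rows in $S$ satisfy a positive linear relation and that $g_\mu\cdot x_F>0$ for all $\mu\in T$. By sign symmetry,
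\[
\PP(E_{m,F})=2^{-N}2^{-|T|}=2^{1-m},\qquad \sum_F\PP(E_{m,F})=\binom{m-1}{N}2^{1-m}\le1.
\]
It therefore suffices to prove the proposition with $x^*=x_F$, conditionally on each $E_{m,F}$, with a uniformly exponentially small probability of failure. In doing so we may discard the outcomes that violate Eq.~(\ref{eq:facet}) with $m_*=m$.

We replace the conditional law by a simpler law $\mathbb Q$. Let $\Gamma$ be an $m\times N$ matrix of independent $N(0,1/N)$ entries. Independently, let $\omega_1,\dots,\omega_m$ be absolute values of independent standard Gaussians. Let $f^*$ equal $\omega$ on $S$ and zero on $T$, and let $P$ be the orthogonal projection of $\R^m$ on $(f^*)^\perp$. Under $\mathbb Q$, the matrix $\bar G$ of the first $m$ patterns is defined by $\bar G_S=(P\Gamma)_S$, which determines $x^*=x_F$, and by
\begin{equation}
\bar Gu=P\Gamma u\quad(u\perp x^*),\qquad (\bar Gx^*)_\mu=\omega_\mu\quad(\mu\in T).
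\label{eq:planted}
\end{equation}

Given $\bar G_S$, the rows in $T$ have the correct conditional law. To compare the laws of the rows in $S$, project the columns of $\Gamma_S$ orthogonally to an independent standard Gaussian vector $\xi$, and call the result $W$. Both $W$ and $\Gamma_S$ are invariant under left rotations. Their Gram matrices are Wishart with $N$ and $N+1$ degrees of freedom, respectively, and $W^TW$ is independent of $\xi$. Hence the law of $\Gamma_S$ has a density proportional to $\det(W^TW)^{1/2}$ with respect to the law of $W$. Conditioning on a positive relation replaces $\xi$ by its coordinatewise absolute value and does not change this density.

Up to a constant factor, $\det(W^TW)^{1/2}$ is a product of independent chi variables $\chi_1,\dots,\chi_N$. Since $\E\chi_k\ge k/\sqrt{k+1}$, the second moment of the density is
\[
\prod_{k\le N}\frac{k}{(\E\chi_k)^2}\le N+1.
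\]
Thus $\PP(\,\cdot\mid E_{m,F})\le\sqrt{(N+1)\,\mathbb Q(\cdot)}$, and we may work under $\mathbb Q$.

Put $R=[m]\setminus[M]$, $S'=S\setminus R$ and $T'=T\setminus R$. Then $m\in R$ and $|R|/N\to\delta$. Both $|S'|/N$ and $|T'|/N$ lie in $[1-\delta-o(1),1+o(1)]$. We also have
\[
\nm{f^*}=1+o(1),\qquad \nm\omega_R^2=\delta+o(1),\qquad 0<\kappa\le\min_T\omega_\mu=o(1).
\]
Part (a) follows from Eq.~(\ref{eq:planted}), since $\E\omega_\mu=\sqrt{2/\pi}>1/2$.

\subsection{A comparison for gaps and forces}

The same comparison controls the gaps and the forces.

\begin{lemma}\label{lem:compare}
Let $\Phi:\R^m\to\R$ be determined by $\omega$, with $\Phi(0)=0$. Assume that, when $\nm\omega\le2$, it is Lipschitz on $\{\nm y\le6\}$ with a constant independent of $N$. Let $b$ be continuous on $[0,2]$, with $b(0)=0$. Suppose that, for an independent standard Gaussian $\gamma\in\R^m$,
\begin{equation}
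\Phi(y)+\nm{y-r\gamma}^2\ge r^2+b(r)-o(1)\qquad\text{for all }y\in\R^m,\ r\in[0,2].
\label{eq:envelope}
\end{equation}
Then, simultaneously for all $u\perp x^*$ with $\nm u\le2$ and all $f\ge0$ supported in $[M]$ with $\nm f=1$,
\begin{align}
\Phi(\bar Gu)&\ge b(\nm u)-o(1),\label{eq:primal}\\
\Phi(Pf)+2\nm{Pf}\,\nm{G^Tf}&\ge b(\nm{Pf})-o(1).\label{eq:dual}
\end{align}
\end{lemma}

\begin{proof}
Fix $\eta>0$. We first prove the corresponding statements for $\Gamma$, using Eq.~(\ref{eq:gordon}) conditionally on $\omega$.

Take $W=\Gamma$, $\Psi=0$ and
\[
\Theta=\{(u,y):\nm u\le2,\ \nm y\le6,\ \Phi(y)\le b(\nm u)-\eta\}.
\]
On $\Theta$, with $r=\nm u$, Eq.~(\ref{eq:envelope}) gives $\nm{r\gamma-y}\ge(r^2+\eta/2)^{1/2}$. Also $\ip{\gamma',u}\le r+o(1)$. The comparison minimum is therefore positive, so $(u,\Gamma u)\notin\Theta$ for every $u$. This proves $\Phi(\Gamma u)\ge b(\nm u)-o(1)$ for all $\nm u\le2$.

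Next take $W=\Gamma^T$ and $y=0$. Let $\psi$ range over the compact set where $r=\nm\psi\le1$ and $\Phi(\psi)\le b(r)-\eta$. This set does not contain zero. Put $\Psi=(\Phi(\psi)-b(r)+\eta)/(2r)$. The comparison process, multiplied by $2r$, equals
\[
\big[\nm{\psi-r\gamma'}^2+\Phi(\psi)-r^2-b(r)\big]+r^2\big(2\nm\gamma-\nm{\gamma'}^2\big)+\eta .
\]
Here $\gamma\in\R^N$ and $\gamma'\in\R^m$, so $\nm\gamma=1+o(1)$ and $\nm{\gamma'}^2=2+o(1)$. The expression is positive by Eq.~(\ref{eq:envelope}). Hence
\[
\Phi(\psi)+2\nm\psi\nm{\Gamma^T\psi}\ge b(\nm\psi)-o(1)\qquad\text{for all }\nm\psi\le1,
\]
the bound being trivial outside the chosen set.

It remains to pass from $\Gamma$ to $\bar G$. Given $(\bar G,\omega)$, the vector $\Gamma^Tf^*/\nm{f^*}$ is standard Gaussian in $\R^N$, and $\Gamma_Tx^*$ is standard Gaussian in $\R^T$.

Suppose that $(\bar G,\omega)$ admits a vector $u$ violating Eq.~(\ref{eq:primal}) by $\eta$, and fix one. With conditional probability at least $1/2$,
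\[
\nm{\Gamma u-\bar Gu}=|\ip{f^*,\Gamma u}|/\nm{f^*}\le2/\sqrt N.
\]
In that case $\Gamma$ violates the corresponding bound by $\eta/2$, unless $\nm\Gamma_{\rm op}>3$ or $\nm\omega>2$. The probability of a violation is therefore exponentially small.

For Eq.~(\ref{eq:dual}), note that $\Gamma^TPf$ and $G^Tf$ have the same component orthogonal to $x^*$. Along $x^*$,
\[
\ip{\Gamma^TPf,x^*}=\ip{f,Gx^*}_{S'}+\ip{f,\Gamma x^*}_{T'},\qquad 0\le\ip{f,Gx^*}_{S'}\le\ip{G^Tf,x^*}.
\]
So $\nm{\Gamma^TPf}\le\nm{G^Tf}+|\ip{f,\Gamma x^*}_{T'}|$. For a fixed violating $f$, the last term is at most $1/\sqrt N$ with conditional probability at least $1/2$. The same argument applies.
\end{proof}

We use the lemma with $\Phi(y)=N^{-1}\sum_\mu\phi_\mu(y_\mu)$. Each $\phi_\mu$ is zero or one of the functions in the table below. The last column bounds the mean of the middle column from below, for $s=r\gamma_\mu$ and $0\le r\le2$. The constant $c_0>0$ is absolute.
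\begin{center}
\begin{tabular}{ccc}
\hline
$\phi(y)$ & lower bound for $\phi(y)+(y-s)^2$ & mean\\
\hline
$2L\omega|y|$ & $s^2-(|s|-L\omega)_+^2$ & $r^2-r^3/L$\\
$(\omega+y)_-^2$ & $\frac12(\omega+s)_-^2$ & $2c_0r^3$\\
$-\frac12y^2$ & $-s^2$ & $-r^2$\\
$-\frac12(|y|-\omega/4)_+^2$ & $-(|s|-\omega/4)_+^2$ & $-4r^3$\\
\hline
\end{tabular}
\end{center}
The first three entries of the middle column are exact minima over $y$. The fourth follows from $(|y|-\omega/4)_+\le|y-s|+(|s|-\omega/4)_+$.

The density of $\omega_\mu$ is at most $\sqrt{2/\pi}$, which gives $\E(r|\gamma_\mu|-L\omega_\mu)_+^2\le r^3/L$. The second mean follows by restricting to $\omega_\mu\le r/2$ and $\gamma_\mu\le-1$. Each entry of the middle column is a sum of at most two terms that are monotone in $r$ and subexponential. Bernstein's inequality on a finite grid of values of $r$ therefore gives Eq.~(\ref{eq:envelope}).

\subsection{Proof of Proposition~\ref{prop:static}(b)--(d)}

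\emph{Part (b).} Let $x=ax^*+u$ with $\nm x\le1$, and put $y=\bar Gu$, $r=\nm u$ and $p=p(x)\le3$. On $T'$ we have $\omega+y\ge Gx$, so $\nm{(\omega+y)_-}_{T'}\le p$. On $S'$ we have $y=Gx-a\kappa\one$, so $\nm{y_-}_{S'}\le p+o(1)$. Since $\ip{\omega,y}_S=0$,
\begin{equation}
\ip{\omega,|y|}_{S'}=2\ip{\omega,y_-}_{S'}-\ip{\omega,y}_{S\cap R}\le2p+\sqrt\delta\,\nm y_R+o(1).
\label{eq:balance}
\end{equation}
Apply Eq.~(\ref{eq:primal}) with $L_0=2/c_0$ and
\[
\Phi(y)=2L_0\ip{\omega,|y|}_{S'}+\nm{(\omega+y)_-}_{T'}^2-\tfrac12\nm y_R^2,\qquad b(r)=\tfrac12c_0r^3-2\delta r^2.
\]
We obtain
\[
\tfrac12c_0r^3+\tfrac12\nm y_R^2\le2\delta+4L_0p+2L_0\sqrt\delta\,\nm y_R+p^2+o(1).
\]
Young's inequality and Eq.~(\ref{eq:balance}) now give
\begin{equation}
r^3+\nm y_R^2+\ip{\omega,|y|}_{S'}\le C(\delta+p).
\label{eq:master}
\end{equation}

\emph{Part (c).} Let $v=u-u'$ and $\rho=\nm{x-x'}\ge\nm v$. Apply Eq.~(\ref{eq:primal}) to $v$ with
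\[
\Phi(y)=2L\ip{\omega,|y|}_{S'}-\tfrac12\nm y_R^2,\qquad b(r)=-r^3/L-2\delta r^2.
\]
Using Eq.~(\ref{eq:master}) for $x$ and for $x'$, we get
\[
\tfrac12\nm{\bar Gv}_R^2\le CL\big(\delta+p(x)+p(x')\big)+\rho^3/L+2\delta\rho^2.
\]
For large $N$ we have $A\subset R\setminus\{m\}$, so $\nm{G_Ax^*}^2\le\delta+o(1)$. The component of $x-x'$ along $x^*$ therefore contributes at most $C\delta\rho^2$. Finally, $\delta\rho^2\le(L\delta)^{1/3}(\rho^3/L)^{2/3}\le L\delta+\rho^3/L$.

\emph{Part (d).} Write $f=af^*+\psi$, where $\psi=Pf$ and $r=\nm\psi$. Then $a\ge0$ and $a^2=1-r^2+o(1)$. On $T'$ we have $\psi=f$, so $\ip{\omega,|\psi|}_{T'}\le q$. On $S'$ we have $\omega+\psi\ge(1-a)\omega$, so $\nm{(\omega+\psi)_-}_{S'}=o(1)$. Apply Eq.~(\ref{eq:dual}) with
\[
\Phi(\psi)=2L_0\ip{\omega,|\psi|}_{T'}+\nm{(\omega+\psi)_-}_{S'}^2,\qquad b(r)=\tfrac12c_0r^3-\delta r^2.
\]
This gives $r^3\le C(q+rq^{2/3})$, and hence $r^3\le Cq$.

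Both assertions of (d) are trivial unless $q$ is small, so we may assume $a\ge1/2$. Then
\[
\ip{\one,f}\ge\tfrac12\sqrt{2/\pi}-2r-o(1)\ge\tfrac14-Cq^{1/3}.
\]
Apply Eq.~(\ref{eq:dual}) once more, with
\[
\Phi(\psi)=2\ip{\omega,|\psi|}_{T'}-\tfrac12\nm{(|\psi|-\omega/4)_+}_{S'}^2,\qquad b(r)=-5r^3-\delta r^2.
\]
It yields $\nm{(|\psi|-\omega/4)_+}_{S'}^2\le Cq$. If $\mu\in S'$ and $f_\mu=0$, then $|\psi_\mu|=a\omega_\mu\ge\omega_\mu/2$. Thus at most $Cq^{1/3}N$ such indices have $\omega_\mu>q^{1/3}$. By uniform convergence of the empirical distribution of $\omega$, at most $(q^{1/3}+o(1))N$ indices in $S'$ have $\omega_\mu\le q^{1/3}$. Since $|S'|\ge(1-\delta-o(1))N$, this proves (d). \qed

\section{Relaxation in the SAT phase}
\label{sec:upper}

Write $x(t)=a(t)x^*+u(t)$ and $d(t)=\nm{u(t)}$, and put
\[
\epsilon(t)=(1+t)^{-1/4}+\delta^{1/3},\qquad t_\delta=\delta^{-4/3}.
\]

\begin{proposition}\label{prop:upper}
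For fixed $\delta\in(0,1/2]$, whp $a(t)\ge c$ for all $t\ge1$, and for all $t\ge0$,
\[
\nm{x(t)}\ge c,\qquad d(t)\le C\epsilon(t),\qquad \lambda(t)\ge c\delta^{4/3},\qquad
p(t)\le C(1+t)^{-3/4}\exp(-ct/t_\delta).
\]
In particular, $\int_0^tp\le Ct^{1/4}$ and $\int_0^\infty p\le C\delta^{-1/3}$.
\end{proposition}

\begin{proof}
\emph{The overlap with $x^*$.} We have $\dot a=\ip{f,Gx^*}\ge0$. Given the patterns, $\dot a(0)$ is a $9$-Lipschitz function of $x(0)$. Since $\max_{\mu\le M}\big||g_\mu|_2-1\big|\to0$ in probability, its mean is $\ip{\one,Gx^*}/\sqrt{2\pi}+o(1)$. Proposition~\ref{prop:static}(a) and concentration on the sphere give $\dot a(0)\ge1/11$ and $a(0)=o(1)$ whp.

Moreover, $\nm{\dot f}\le27$, so $\dot a$ is $81$-Lipschitz in time. Hence $a(t)\ge c$ for $t\ge1$. Since $\nm{x(t)}$ is nonincreasing, it is at least $c$ at all times.

\emph{Power-law decay.} For $t\ge1$,
\[
\frac{d}{dt}\,d(t)^2=-2p^2-2a\dot a\le-2p^2.
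\]
As long as $d^3$ exceeds a large multiple of $\delta$, Proposition~\ref{prop:static}(b) gives $p\ge cd^3$, so that $d^{-4}$ increases at rate at least $c$. This proves $d(t)\le C\epsilon(t)$.

Since $p$ is nonincreasing, $2t\,p(2t)^2\le d(t)^2$ for $t\ge1$. Therefore
\begin{equation}
p(t)\le C(1+t)^{-3/4}\qquad(0\le t\le t_\delta).
\label{eq:power}
\end{equation}

\emph{The final rate.} It suffices to bound $\lambda(\infty)$ from below. By Eq.~(\ref{eq:sat}), we may assume that $\delta$ is smaller than a suitable absolute constant. We may assume the same of $\lambda(\infty)$. Put $\hat f=f/p$. For large $t$, the quantity $q$ associated with $\hat f$ is at most $\delta+\lambda^{1/2}+\lambda^{3/4}$. Proposition~\ref{prop:static}(d) then gives $\ip{\one,\hat f}\ge1/8$.

Let $w_0=G^Tf_0$ be the point of ${\rm conv}(g_1,\dots,g_M)$ nearest to the origin, where $f_0\ge0$ and $\sum_\mu f_{0,\mu}=1$. Put $w=w_0/\nm{w_0}$. For every $\mu\le M$, Eq.~(\ref{eq:sat}) gives
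\[
g_\mu\cdot w\ge N\nm{w_0}\ge N\delta\nm{f_0}/5\ge\delta/8.
\]
In particular, $d(w)\le C\delta^{1/3}$ by Proposition~\ref{prop:static}(b). The vector
\[
v=w-\frac{\ip{w,x^*}}{a(t)}\,x(t)
\]
is orthogonal to $x^*$, so $\nm v\le d(w)+Cd(t)\le C\epsilon(t)$. Since $\ip{\hat f,Gx}=-p$,
\[
C\epsilon(t)\sqrt{\lambda(t)}\ge\ip{\hat f,Gv}\ge\delta/64-Cp(t).
\]
Letting $t\to\infty$ gives $\lambda(\infty)\ge c\delta^{4/3}$. Together with Eqs.~(\ref{eq:lambda}) and (\ref{eq:power}), this proves the bound on $p$.
\end{proof}

The first step is where the linearized model behaves differently. At its transition point, the unnormalized flow loses its norm as $\nm x^2\sim t^{-1/2}$. With inequalities, the initial forces create a macroscopic overlap with $x^*$, and this overlap never decreases.

\section{Effects of removing constraints}
\label{sec:remove}

Let $A\subset[M]$ be nonrandom. A prime denotes the flow with the constraints in $A$ removed and with the same initial point. We set $f'=0$ on $A$.

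\begin{lemma}\label{lem:remove}
For every sample and every $t\ge0$,
\begin{equation}
\nm{x(t)-x'(t)}^2+2\int_0^t\nm{f-f'}^2\,ds\le2\int_0^t\nm f_A\,\nm{G_Ax'}\,ds.
\label{eq:remove}
\end{equation}
If $1\le\alpha\le3$, $|A|\le\Delta N+1$ and $t$ is fixed, the right-hand side is at most $2\Delta\int_0^tp+o(1)$, where $o(1)\to0$ in probability. For $\alpha<2$ this also holds with $t=\infty$.
\end{lemma}

\begin{proof}
Put $h=Gx$ and $h'=Gx'$. Then $\frac12\frac{d}{dt}\nm{x-x'}^2=\ip{f-f',h-h'}$. For $\mu\notin A$,
\[
(f_\mu-f'_\mu)(h_\mu-h'_\mu)\le-(f_\mu-f'_\mu)^2.
\]
For $\mu\in A$, the same product equals $-f_\mu^2-f_\mu h'_\mu$. This proves Eq.~(\ref{eq:remove}).

Fix a time $s$. The vector $x'(s)$ is independent of $G_A$, so $\nm{G_Ax'(s)}^2\le\Delta+o(1)$.

Condition on $x(0)$. On the set $\nm G_{\rm op}\le3$, Gronwall's inequality shows that $\nm{f(s)}_A$ and $p(s)$ are Lipschitz functions of $G$ in the Frobenius norm, with a constant depending only on $s$. Extend them to Lipschitz functions of all matrices. By Gaussian concentration, their fluctuations are $O(N^{-1/2})$. Exchangeability of the rows then gives
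\[
\nm{f(s)}_A^2=\frac{|A|}{M}\,p(s)^2+o(1)\le\Delta p(s)^2+o(1).
\]
All these norms are uniformly Lipschitz in $s$, so the estimates are uniform on bounded time intervals. For $\alpha<2$, Eq.~(\ref{eq:tail}) controls the tail of the integral.
\end{proof}

\begin{proposition}\label{prop:lower}
There is an absolute $\Delta_0>0$ such that the following holds. If $0<\delta\le\Delta\le\Delta_0$ are fixed and $t=\Delta^{-4/3}$, then whp $\int_0^tp\ge ct^{1/4}$.
\end{proposition}

\begin{proof}
Keep the first $\lfloor(2-2\Delta)N\rfloor$ constraints, and let $A$ index the remaining rows of $G$. Then $|A|/N\to2\Delta-\delta\in[\Delta,2\Delta]$. Proposition~\ref{prop:upper}, applied to both systems, gives
\[
p(t)\le C\Delta,\qquad p'(t)\le C\Delta,\qquad \nm{x'(t)}\ge c.
\]
Since $x'(t)$ is independent of $G_A$, it violates the removed constraints by a macroscopic amount:
\[
\nm{(G_Ax'(t))_-}^2=\frac{|A|}{2N}\nm{x'(t)}^2+o(1)\ge c\Delta.
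\]
On the other hand, $\nm{(G_Ax(t))_-}\le C\Delta$. If $\Delta_0$ is small, it follows that $\nm{G_A(x(t)-x'(t))}^2\ge c\Delta$.

Apply Proposition~\ref{prop:static}(c) to the smaller system. Both vectors violate its constraints by at most $C\Delta$ in norm, so
\[
c\Delta\le CL\Delta+\frac CL\nm{x(t)-x'(t)}^3.
\]
Choosing $L$ to be a small absolute constant gives $\nm{x(t)-x'(t)}\ge c\Delta^{1/3}$. Lemma~\ref{lem:remove} now yields
\[
c\Delta^{2/3}\le4\Delta\int_0^tp+o(1).
\]
Since $\Delta^{-1/3}=t^{1/4}$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}(i) and (ii)]
Let $\delta\le\Delta_0$. Proposition~\ref{prop:upper} gives $\int_0^{\eta t}p\le C(\eta t)^{1/4}$. For a small absolute constant $\eta$, Proposition~\ref{prop:lower} and the monotonicity of $p$ therefore imply
\[
t\,p(\eta t)\ge\int_{\eta t}^tp\ge ct^{1/4},\qquad t=\Delta^{-4/3}.
\]
Use this for the finitely many values $\Delta=2^j\delta\le\Delta_0$, $j\ge0$. By monotonicity,
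\[
p(s)\ge c(1+s)^{-3/4}\qquad(0\le s\le\eta t_\delta).
\]
In this range, Eqs.~(\ref{eq:lambda}) and (\ref{eq:power}) give
\[
\lambda(s)\le\frac2s\log\frac{p(s/2)}{p(s)}\le\frac Cs .
\]
Since $\lambda\le9$ and $\lambda$ is nonincreasing, we conclude that
\begin{equation}
\lambda(t)\le C\epsilon(t)^4\qquad\text{for all }t\ge0.
\label{eq:lambdaupper}
\end{equation}
Integrating Eq.~(\ref{eq:lambda}) from $\eta t_\delta$ gives $p(t)\ge c(1+t)^{-3/4}\exp(-Ct/t_\delta)$ for all $t$.

By Proposition~\ref{prop:upper}, $c\le\nm x\le1$. Hence $e\asymp p^2$, the limit $X(\infty)$ exists, and $1/\tau=\lambda(\infty)\asymp\delta^{4/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unsat}]
Let $\eta_1\le\Delta_0$ be a small absolute constant, and take $\delta_0\le\eta_1$. Suppose first that $t\ge1$ and that $\Delta=\eta_1t^{-3/4}$ is at least $\alpha-2$.

Compare the system with the one of density $2-\Delta$. For the latter we have just proved that $\nm{x'}\ge c$, that $p'(s)\asymp t^{-3/4}$ on $[t/2,2t]$, and that $\int_0^{2t}p'\le Ct^{1/4}$. Put $J^2=\int_0^{2t}\nm{f-f'}^2$. Since $|p-p'|\le\nm{f-f'}$, Lemma~\ref{lem:remove} gives
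\[
J^2+\nm{x(t)-x'(t)}^2\le C\Delta\big(t^{1/4}+\sqrt t\,J\big).
\]
The left-hand side is therefore at most $C(\Delta t^{1/4}+\Delta^2t)\le C\eta_1t^{-1/2}$. For small $\eta_1$, the triangle inequality gives
\[
\nm{x(t)}\ge c,\qquad \int_t^{2t}p^2\ge ct^{-1/2},\qquad \int_{t/2}^tp^2\le Ct^{-1/2}.
\]
By monotonicity of $p$, we get $e(t)\asymp t^{-3/2}$. This is the claim in the present range, which covers all $t\ge1$ when $\alpha=2$.

The energy $e$ is nonincreasing and at most $9/2$, which settles $t\le1$. For $t\ge(\eta_1/(\alpha-2))^{4/3}$, monotonicity gives $e(t)\le C(\alpha-2)^2$, and Eq.~(\ref{eq:unsat}) gives the reverse bound.
\end{proof}

\section{Contact number}
\label{sec:contact}

Throughout this section, $0<\delta\le\delta_0$.

\subsection{Upper bound on the contact deficit}

For $t\ge1$, the force $\hat f=f/p$ satisfies
\[
a\ip{\hat f,Gx^*}=-p-\ip{G^T\hat f,u}\le\sqrt\lambda\,d.
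\]
By Proposition~\ref{prop:upper} and Eq.~(\ref{eq:lambdaupper}), the corresponding $q$ is at most $C\epsilon(t)^3$. Proposition~\ref{prop:static}(d) gives
\begin{equation}
1-z(t)\le C\epsilon(t)\qquad(t\ge1).
\label{eq:deficit}
\end{equation}
For large $t$, every violated constraint belongs to $Z$. Hence $1-z\le1-z(t)\le C\delta^{1/3}$. We decrease $\delta_0$ so that $z\ge3/4$ whp. General position and $x(\infty)\ne0$ give $|Z|<N$.

To finish the proof of Theorem~\ref{thm:sat}, it remains to show that $1-z\ge c\delta^{1/3}$.

\subsection{Lower bound on the contact deficit}

The idea is to resample a small fraction of the constraints. The final point must move to satisfy the new ones. We show that it moves by a short distance while keeping most of its contacts, which is possible only if the contact network has many zero modes.

We need a spectral estimate that is uniform over contact sets.

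\begin{lemma}\label{lem:mp}
Consider all $Y\subset[M]$ with $N/2\le|Y|\le N$. The Kolmogorov distance between the eigenvalue distribution of $G_YG_Y^T$ and the Marchenko--Pastur law of ratio $|Y|/N$ tends to zero in probability, uniformly in $Y$.
\end{lemma}

\begin{proof}
We use the concentration argument of Ref.~\cite{GZ}. Let $s_i$ denote singular values, and let $\varphi$ be bounded and $1$-Lipschitz. By Mirsky's inequality, $N^{-1}\sum_i\varphi(s_i(G_Y))$ is $N^{-1/2}$-Lipschitz in the Frobenius norm. It deviates from its mean by more than $\eta$ with probability at most $2\exp(-\eta^2N^2/2)$. This permits a union bound over the $2^M$ subsets.

The means depend only on $|Y|$ and $N$. They converge along every sequence for which $|Y|/N$ converges, by the Marchenko--Pastur theorem~\cite{MP}. The limiting densities are bounded by $C\lambda^{-1/2}$, so their distribution functions are equicontinuous. Finitely many functions $\varphi$ therefore suffice for any given accuracy.
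\end{proof}

In the rest of this subsection, $x$ denotes $x(\infty)$, and $h=Gx$.

\emph{Step 1: resampling one constraint.} Let $x^{-\nu}(t)$ be the flow with row $\nu$ removed. Exchangeability and Eq.~(\ref{eq:tail}) give
\[
\E[1_\Omega f_\nu(t)^2]\le9\exp(-2\delta^2t/25).
\]
Independence gives $\E(g_\nu\cdot x^{-\nu}(t))^2\le1$. By Eq.~(\ref{eq:remove}) and Cauchy--Schwarz,
\[
\E\big[1_\Omega|x-x^{-\nu}(\infty)|_2^2\big]\le150/\delta^2.
\]
The complement of $\Omega$ is exponentially unlikely, and both vectors have Euclidean norm at most $\sqrt N$.

Let $h^\nu$ be the final gaps after row $\nu$ is resampled. Comparing both systems with $x^{-\nu}(\infty)$, we obtain
\begin{equation}
\E\sum_{\mu\ne\nu}(h_\mu-h^\nu_\mu)^2\le D,
\label{eq:onerow}
\end{equation}
where $D=D(\delta)$ does not depend on $N$.

\emph{Step 2: a scale at which contacts are stable.} Let $\zeta>0$ be small, depending on $\delta$. By Lemma~\ref{lem:mp}, there is $s=s(\zeta)>0$ such that whp every $G_Y$ in that lemma has at most $\zeta N$ of its $|Y|$ singular values in $[0,s]$. Choose an integer $K$ so large that
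\[
\frac{4^{-K}}{\zeta^2s^2}\le\frac\zeta2,\qquad \frac{4D}{K\zeta^2s^2}\le\frac{\zeta^2}2 .
\]
Let $\pi_k$ be the nearest-point projection of $\R$ on $[2^{-k-1},2^{-k}]$. For real $y$ and $y'$,
\[
\sum_k(\pi_k(y)-\pi_k(y'))^2\le(y-y')^2.
\]
By Eq.~(\ref{eq:onerow}), some $k\in[K,2K)$ satisfies
\[
\E\sum_{\mu\ne\nu}\big(\pi_k(h_\mu)-\pi_k(h^\nu_\mu)\big)^2\le D/K.
\]
By symmetry, the same $k$ works for every $\nu$. It may depend on $N$, but it takes only finitely many values, so we may treat it as fixed.

Put $\Delta=4^{-k}/(\zeta s)^2\le\zeta/2$, and resample a fixed set $A$ of $\lfloor\Delta N\rfloor$ rows. Tildes refer to the resampled system. The Efron--Stein inequality, applied conditionally on the other rows and on $x(0)$, gives
\[
\E\sum_{\mu\notin A}\big(\pi_k(h_\mu)-\pi_k(\tilde h_\mu)\big)^2\le\Delta ND/K.
\]
Every $\mu\in Z\setminus A$ with $\tilde h_\mu>2^{-k}$ contributes $4^{-k-1}$ to this sum. The expected number of such indices is therefore at most $\zeta^2N/2$.

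Define
\[
Y=\{\mu\in Z\setminus A:\tilde h_\mu\le2^{-k}\},\qquad v=\tilde x-x.
\]
With probability at least $1-\zeta-o(1)$,
\begin{equation}
|Z\setminus Y|\le\zeta N,\qquad \nm{G_Yv}\le\zeta s\sqrt\Delta,\qquad \nm v\le C\delta^{-1/6}\sqrt\Delta.
\label{eq:stable}
\end{equation}
The first bound is Markov's inequality. The second uses $h=0$ and $0\le\tilde h\le2^{-k}$ on $Y$. The third follows by comparing both systems with the one in which $A$ is removed, using Lemma~\ref{lem:remove} and $\int_0^\infty p\le C\delta^{-1/3}$.

\emph{Step 3: the new constraints force a displacement.} Put $\hat x=x/\nm x$. Let $B=\{\nu\in A:\tilde g_\nu\cdot x<0\}$ and $w=\sum_{\nu\in B}\tilde g_\nu$. The new rows are independent of $(G,x(0))$. Given $(G,x(0))$, we can therefore write
\[
w=\sqrt{|B|/N}\,\gamma+\ip{w,\hat x}\hat x,
\]
where $\gamma$ is standard Gaussian on $x^\perp$. By the law of large numbers,
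\[
|B|/N=\Delta/2+o(1),\qquad \ip{w,\hat x}=-\Delta/\sqrt{2\pi}+o(1).
\]
The vector $\tilde x$ satisfies the new constraints, so $\ip{w,\tilde x}\ge0$. For small $\zeta$ we also have $\ip{\hat x,\tilde x}\ge\nm x-\nm v\ge c$. Consequently,
\begin{equation}
\ip{\gamma,v}=\ip{\gamma,\tilde x}\ge c\sqrt\Delta.
\label{eq:push}
\end{equation}

\emph{Step 4: the displacement requires zero modes.} Let $\Pi_Y$ be the spectral projection of $G_Y^TG_Y$ on $[0,s^2]$. Its rank is at most
\[
N-|Y|+\zeta N\le(1-z+2\zeta)N.
\]
Let $H$ be the binary entropy in natural units. Given $G$ and $x(0)$, there are at most $\exp(NH(\zeta))$ sets $Y\subset Z$ with $|Z\setminus Y|\le\zeta N$. By Gaussian concentration and a union bound, whp all of them satisfy
\[
\nm{\Pi_Y\gamma}\le\sqrt{1-z+2\zeta}+2\sqrt{H(\zeta)}.
\]
Moreover, $\nm\gamma\le2$ whp, and $\nm{(I-\Pi_Y)v}\le\nm{G_Yv}/s$. Equations~(\ref{eq:stable}) and (\ref{eq:push}) now give
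\[
c\le C\delta^{-1/6}\Big(\sqrt{1-z+2\zeta}+2\sqrt{H(\zeta)}\Big)+2\zeta
\]
with probability at least $1-\zeta-o(1)$. The constants $c$ and $C$ are absolute. For every sufficiently small $\zeta$, this implies $1-z\ge c\delta^{1/3}$. Since $\zeta$ can be taken arbitrarily small, the bound holds whp. This completes the proof of Theorem~\ref{thm:sat}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:mode}]
The matrix $G_Z$ has full row rank, and $f(t)$ is supported in $Z$ for large $t$. The smallest eigenvalue of $G_ZG_Z^T$ is therefore at most $\lambda(t)$ for such $t$, and $\lambda(t)\to1/\tau\asymp(1-z)^4$. The second assertion follows from Lemma~\ref{lem:mp}, because the Marchenko--Pastur edge is $(1-\sqrt z)^2\ge(1-z)^2/4$.
\end{proof}

\section{Summary and discussions}
\label{sec:summary}

We have determined the critical slowing down of gradient descent in the Gaussian perceptron with zero margin and harmonic cost. Up to constant factors, the energy decays as $t^{-3/2}$ until the time $|2-\alpha|^{-4/3}$. In the SAT phase, this is also the relaxation time, and the dynamics ends with a contact deficit of order $(2-\alpha)^{1/3}$. The linearized perceptron therefore belongs to a different dynamical universality class. The exponent $\beta=4$ agrees with the formula of Refs.~\cite{DDLW,Note} at $\theta=0$.

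The following questions remain open.
\begin{itemize}
\item We have not proved that $\delta^{4/3}\tau$ converges, or that $\delta^{-2}e(\delta^{-4/3}s)$ has a limiting scaling function of $s$. Our bounds fix the scales on which such limits should be sought.

\item Corollary~\ref{cor:mode} proves that there is a mode far below the bulk. It does not prove that this mode is unique, as the simulations of Ref.~\cite{HI} suggest.

\item Our results do not cover nonzero margins. At negative margin, which is the case related to sphere packings, the exponent $\theta$ is positive and Eq.~(\ref{eq:theories}) remains undecided. The contraction estimate in Lemma~\ref{lem:remove} uses convexity, and a replacement for it would be needed there.
\end{itemize}

\end{document}
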